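# Estimating Multivariate Normal Means With a Dirichlet Process Prior: A Worst-Case Loss of a Factor of log n

Claude

*Autonomous unpublished manuscript*

The Dirichlet process estimator of many normal means is often expected to match the nonparametric maximum likelihood estimator, especially when the data choose the precision. This article shows that, in worst-case regret, it fails to do so in every fixed dimension $d\ge2$. The means are sampled from an unknown distribution on a cube, and the errors are standard normal. The base distribution has a bounded density that is bounded away from zero on the cube. The precision is fixed, or has any hyperprior that does not neglect moderate values. With $k=\log n/\log\log n$, the worst-case total regret of the posterior mean is at least of order $k^{d+1}\log n$. It is exactly of this order when the base distribution is supported on the cube. The maximum likelihood estimator over distributions on the cube has regret $O(k^{d+1})$. The same factor of $\log n$ separates the two methods in squared Hellinger error. The cause is that a staggered grid of atoms can imitate an aligned grid while using fewer atoms. The case $d=1$ is not covered.

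KEY WORDS: Cubature; Empirical Bayes; Mixtures of Dirichlet processes; Nonparametric maximum likelihood; Posterior contraction; Regret.

## 1. INTRODUCTION

Suppose that unobserved vectors $X_1,\dots,X_n$ in $\mathbb R^d$ are sampled from an unknown distribution $G$, and that $Y_i$ is $X_i$ plus an independent standard normal error. If $G$ were known, then $X_i$ would be estimated by its posterior mean. The total squared error that an estimator incurs beyond that of this rule is called its regret.

There are two standard nonparametric ways to proceed. One substitutes the maximum likelihood estimate of $G$ (Laird 1978). The other gives $G$ a Dirichlet process prior (Ferguson 1973). Escobar (1994) made the second method computable and let the data select the precision $A_0$ and the base distribution $G_0$. In his univariate simulations the Bayes estimator kept up with maximum likelihood when that method did well, and avoided its failures elsewhere. The method has since become routine, for vectors as well as scalars. This article asks whether it is really as accurate as maximum likelihood.

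The existing theory does not separate the two. Ghosal and van der Vaart (2001) proved that both estimate the density of the $Y_i$'s at the parametric rate, up to logarithmic factors. Regret bounds that are powers of $\log n$ were obtained for maximum likelihood by Jiang and Zhang (2009) and, for general $d$, by Saha and Guntuboyina (2020). Ignatiadis and Kankanala (2026) obtained such bounds for the univariate Dirichlet process estimator. For $d=1$ and bounded means the minimax regret has order $(\log n/\log\log n)^2$ (Chen and Wu 2026; Polyanskiy and Wu 2021).

The regret is thus itself logarithmic, and the remaining logarithms decide the comparison. Bounds based on entropy or prior mass charge $\log n$ for each effective parameter. It is natural to suspect that this charge is an artifact of the proofs. We show that for $d\ge2$ it is an artifact for maximum likelihood, and that it is real for the Dirichlet process. Learning $A_0$ and $G_0$ does not remove it. To our knowledge, no earlier result shows that the Dirichlet process estimator misses the minimax regret rate for bounded normal means.

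Section 2 defines the estimators and states the main theorems. Section 3 constructs the distribution on which the Dirichlet process fails. Section 4 extends the result to marginal maximum likelihood and to priors on the number of components. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. THE ESTIMATORS

Fix $d\ge2$ and $R>0$, and let $\mathcal G$ be the set of distributions on $[-R,R]^d$. Let $\phi$ be the standard normal density on $\mathbb R^d$. For any distribution $G$ put
$$f_G=\phi*G,\qquad \mu_G(y)=y+\nabla\log f_G(y),$$
so that $\mu_G(Y_i)=E(X_i\mid Y_i,G)$. The true distribution is $G_*\in\mathcal G$, with corresponding functions $f_*$ and $\mu_*$. The regret of an estimator is
$$\operatorname{Reg}(\hat X,G_*)=E\sum_i\left\{|\hat X_i-X_i|^2-|\mu_*(Y_i)-X_i|^2\right\}=E\sum_i|\hat X_i-\mu_*(Y_i)|^2 .$$
Also define
$$H(G)^2=\int\left(\sqrt{f_G}-\sqrt{f_*}\right)^2,\qquad k=\frac{\log n}{\log\log n}.$$

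The prior $\Pi$ first draws $(A_0,G_0)$ from a hyperprior, which may depend on $n$. It then draws $G$ from the Dirichlet process $\Pi_{A_0,G_0}$. The Bayes estimator is
$$\hat X_i^{\rm Dir}=\int\mu_G(Y_i)\,\Pi(dG\mid\mathbf Y),$$
and $\bar G$ denotes the posterior mean of $G$. The maximum likelihood estimator is $\hat X_i^{\rm ML}=\mu_{\hat G}(Y_i)$, where $\hat G$ maximizes $\prod f_G(Y_i)$ over $\mathcal G$.

*Condition 1.* For constants $c_0,C_0>0$, every $G_0$ has a density that is at most $C_0$. With hyperprior probability at least $1/n$, this density is at least $c_0$ on $[-R,R]^d$ and $1/\log n\le A_0\le\log n$.

*Condition 2.* Every $G_0$ belongs to $\mathcal G$.

Condition 1 allows uniform and normal base distributions. It allows a fixed precision, the gamma hyperprior of Escobar and West (1995), and the uniform hyperprior on $\{n^{-1},1,n,n^2\}$ of Escobar (1994).

**Theorem 1.** Let $d\ge2$. There are a constant $c>0$, depending only on $d$, and finitely supported distributions $G_*=G_{*,n}\in\mathcal G$ with the following properties under every prior that satisfies Condition 1.

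(a) The posterior probability that $nH(G)^2\le ck^d\log n$ tends to 0 in probability. Also $nH(\bar G)^2\ge ck^d\log n$ with probability tending to 1.

(b) For all large $n$, $\operatorname{Reg}(\hat X^{\rm Dir},G_*)\ge ck^{d+1}\log n$.

The next theorem supplies the benchmark, and shows that Theorem 1 cannot be improved in general.

**Theorem 2.** Let $d\ge2$. The following bounds hold uniformly over $G_*\in\mathcal G$.

(a) $nE\,H(\hat G)^2=O(k^d)$ and $\operatorname{Reg}(\hat X^{\rm ML},G_*)=O(k^{d+1})$.

(b) Under Conditions 1 and 2, $nE\int H(G)^2\,\Pi(dG\mid\mathbf Y)=O(k^d\log n)$ and $\operatorname{Reg}(\hat X^{\rm Dir},G_*)=O(k^{d+1}\log n)$.

Under Condition 1, therefore, the Dirichlet process estimator is not minimax rate optimal over $\mathcal G$. Under both conditions its exact rate is
$$\sup_{G_*\in\mathcal G}\operatorname{Reg}(\hat X^{\rm Dir},G_*)\asymp\frac{(\log n)^{d+2}}{(\log\log n)^{d+1}} .$$

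## 3. A DIFFICULT DISTRIBUTION FOR THE MEANS

### 3.1 General Approach

The data determine the moments of $G$ up to a degree of order $k$. We place the true atoms on parallel lines, at the same positions on every line. A polynomial of low degree vanishes on the lines. This forces the substantial atoms of any well-fitting $G$ to lie within a negative power of $n$ of them, so each atom costs order $\log n$ in log prior probability.

If the positions on neighboring lines are staggered, then nearly the same moments are obtained with a fixed fraction fewer atoms. The saving has order $k^d\log n$, and the posterior will give up that much log-likelihood to collect it.

Staggered Chebyshev nodes are a known device in cubature (Morrow and Patterson 1978; Xu 1996). That Bayes procedures favor degenerate configurations is a theme of Watanabe (2009). Lower bounds obtained by comparing prior masses appear in Castillo (2008), and moment comparisons for normal mixtures in Wu and Yang (2020). The work here is to compare the two prior masses to within a small fraction of their logarithms.

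### 3.2 The Two Grids

Let $b$ be a multiple of 4, and put
$$a=100d^2b,\qquad N=ab^{d-1},\qquad \sigma^2=\frac{(\rho/2)^{4a}}{(2a)!}.$$
Here $\rho$ is a scale. For a small constant $\kappa=\kappa(d)$, fixed in Section A.4, choose $b$ and $\rho$ so that
$$n\sigma^2=\kappa Nb\log a,\qquad a\rho^2\to1. \tag{1}$$
To do this, take the smallest $b$ for which the left side is at most the right side at $\rho=a^{-1/2}$, and then increase $\rho$. Successive values of $b$ change the ratio of the two sides by $a^{O(1)}$, which gives $a\rho^2\to1$. It follows that
$$a\sim k/4,\qquad \sigma=a^{-2a}e^{O(a)}=n^{-1/2}e^{o(a)},\qquad Nb\log a\asymp k^d\log n .$$

The grids are described in the scaled variable $\xi=x/\rho$. For a polynomial $P$ in $\xi$, write $G(P)=\int P(x/\rho)\,dG(x)$. The *unit cube* is $\{\xi\in[-1,1]^d\}$.

Let $T_j(\cos\theta)=\cos j\theta$, and let $\omega$ be the arcsine law on $[-1,1]$. Let $\gamma_p$ be uniform on the $p$ zeros of $T_p$. Let $\lambda_p$ be the law of $\cos(j\pi/p)$ for $j$ uniform on $\{0,\dots,2p-1\}$; it has $p+1$ atoms. For $0<j<4p$, all three measures give $T_j$ the integral 0, except that
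$$\gamma_p(T_{2p})=-1,\qquad\lambda_p(T_{2p})=1. \tag{2}$$

Put $a_1=a$ and $a_2=\dots=a_d=b$. The *nodes* are the $N$ points $z=(\cos\theta_{z1},\dots,\cos\theta_{zd})$ at which $T_{a_l}(\xi_l)=0$ for every $l$. They lie on $b^{d-1}$ lines parallel to the first axis. Let $\nu$ give each line a probability proportional to $\sin\theta_{z2}$. The *aligned grid* is
$$\Gamma=\gamma_a\otimes\nu .$$

The *staggered grid* $\Gamma'$ uses the same lines with the same probabilities. Put $a'=a-b/4$. A line on which $\xi_2$ is the $j$th zero of $T_b$ carries $\gamma_{a'}$ if $j$ is odd and $\lambda_{a'}$ if $j$ is even. The number of atoms of $\Gamma'$ is
$$N'\le N-(b/4-1)b^{d-1}.$$

### 3.3 The Prior Cost of Each Grid

For a multi-index $\beta$ with $0\le\beta_l<a_l$, put $T_\beta=\prod_lT_{\beta_l}(\xi_l)$. The $(d+1)N$ polynomials
$$T_\beta,\quad T_a(\xi_1)T_\beta,\quad T_b(\xi_l)T_\beta\ \ (2\le l\le d)$$
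are called *basic*. The data determine the integral of a polynomial of degree $j$ to within about $a^{j-2a}$. The natural exponent for prior mass is therefore
$$W=\sum_{P\text{ basic}}(2a-\deg P)_+ .$$

A distribution with $J$ labeled atoms is identified with its $J-1$ free weights and its $dJ$ coordinates. Volumes refer to these parameters. Put $h=b/100$.

**Theorem 3.** For large $n$ there are a distribution $G_*$ with $N$ atoms in the unit cube, and a Borel set $\Omega'$ of distributions with $N'$ atoms, with the following properties.

(a) The weights and scaled atoms of $G_*$ are within $a^{-h}$ of those of $\Gamma$. The same holds for each member of $\Omega'$ and $\Gamma'$.

(b) The volume of $\Omega'$ is at least $a^{-W+Nb/6-O(N)}$.

(c) $\int(f_G-f_*)^2/f_G\le C\sigma^2$ for all $G\in\Omega'$, where $C$ depends only on $d$.

This $G_*$ is the distribution in Theorem 1. Let $B$ be the ball $\{|x|\le10\sqrt{\log n}\}$, and let $G^\circ$ be the restriction of $G$ to $B$. Put $\zeta=n^{-1/2}(\log n)^{d+1}$ and
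$$U=\left\{G:\ H(G)\le\zeta,\ \ G^\circ\!\left(T_a(\xi_1)^2\right)\le\varepsilon\right\}.$$
The members of $U$ fit the data and also respect the alignment.

**Theorem 4.** There is an $\varepsilon=\varepsilon(d)>0$ such that, for large $n$,
$$\Pi_{A_0,G_0}(U)\le a^{-W+Nb/20}$$
for every $A_0>0$ and every $G_0$ with density at most $C_0$.

The gap between $Nb/6$ and $Nb/20$ drives the posterior out of $U$. Theorem 4 is uniform in $A_0$ and $G_0$, which is why a hyperprior does not help.

## 4. EXTENSIONS

*Marginal maximum likelihood.* Fix a $G_0\in\mathcal G$ whose density lies between $c_0$ and $C_0$ on $[-R,R]^d$. Let $\hat A_0$ be any statistic whose marginal likelihood is at least that of $A_0=1$. Then Theorems 1 and 2(b) hold for the posterior and estimator obtained by substituting $\hat A_0$.

Indeed, all lower bounds on the marginal likelihood carry over from $A_0=1$. By (A.9), the likelihood ratio is uniformly at most $e^{O_P(k^d)}$, so Theorem 4 still bounds the numerator of the posterior probability of $U$. Equation (A.10) replaces the leave-one-out identity in Section A.4.

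*A prior on the number of components.* Let the number $K$ of atoms be geometric, or one plus a Poisson variable. Give the weights a symmetric Dirichlet distribution with a fixed parameter, as in Miller and Harrison (2018). Draw the atoms from a fixed density that is bounded, and bounded away from zero on $[-R,R]^d$. Then Theorem 1 holds with the same $G_*$.

The prior enters that proof in only two places. Lemma 1 is applied to $\Omega'$, where this prior has density at least $a^{-O(N)}$. In Part C of Section A.3, the event $K>(\log n)^{d+3}$ has probability at most $\exp\{-c(\log n)^{d+3}\}$. Outside this event the light atoms have total mass $o(1)$. There are $a^{O(N)}$ ways to select the heavy atoms, their joint density is $a^{O(N)}$, and the normalized remainder is independent of them.

## 5. CONCLUSION

For bounded means in two or more dimensions, the usual Dirichlet process estimator has a worst-case regret at least order $\log n$ times that of maximum likelihood. The loss comes from the preference of the prior for few atoms, and it survives the usual ways of learning the precision.

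The result is asymptotic, its constants are small, and the difficult distribution changes with $n$. It does not contradict Escobar's simulations, which had $d=1$, $n\le50$, and a base distribution built from the range of the data. Staggering is impossible on a single line.

Condition 1 leaves one remedy open. A precision that is forced to grow like $k^d$ makes configurations with few atoms expensive. We do not know whether it restores the rate of Theorem 2(a).

## APPENDIX: PROOFS

The constants $c$ and $C$ depend only on $d$, except in Section A.5, where they may also depend on $R$ and $c_0$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all fixed quantities, and $n$ is large. The symbols $E_*$ and $\|\cdot\|_q$ refer to the density $f_*$. The likelihood ratio is $L(G)=\prod_if_G(Y_i)/f_*(Y_i)$.

### A.1 Preliminaries

Let $\mathrm h_\beta$ be the orthonormal Hermite polynomials for $\phi$. For a compactly supported signed measure $\Delta$, put $m_\beta(\Delta)=\int x^\beta d\Delta$. Then
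$$\frac{\phi*\Delta}{\phi}=\sum_\beta\frac{m_\beta(\Delta)}{\sqrt{\beta!}}\,\mathrm h_\beta,\qquad \chi(\Delta)^2:=\int\frac{(\phi*\Delta)^2}{\phi}=\sum_\beta\frac{m_\beta(\Delta)^2}{\beta!}.$$

On polynomials of degree at most $m$, a directional derivative has norm at most $\sqrt m$ in $L^2(\phi)$. Translation by $x$ therefore has norm at most $e^{|x|\sqrt m}$. Hypercontractivity states that $\|P\|_{L^q(\phi)}\le(q-1)^{m/2}\|P\|_{L^2(\phi)}$ for $q\ge2$ (Janson 1997, chap. 5). Hence, if $G$ has mass at most 1 and is supported on $\{|x|\le t\}$, then
$$\Big(\int|P|^qf_G\Big)^{1/q}\le(q-1)^{m/2}e^{t\sqrt m}\,\|P\|_{L^2(\phi)}. \tag{A.1}$$
If $G_*$ is also supported there, then the Cauchy–Schwarz inequality gives
$$\frac{|m_\beta(G-G_*)|}{\sqrt{\beta!}}=\Big|\int\mathrm h_\beta(f_G-f_*)\Big|\le2e^{t\sqrt{|\beta|}}H(G). \tag{A.2}$$

**Lemma 1.** Assume Condition 1. Let $J=O(k^d)$, and let $E$ be a Borel set of distributions with $J$ atoms in $[-R,R]^d$. Then
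$$\int L\,d\Pi\ge e^{-o(k^d\log n)}\int_EL\Big(\sum_jw_j\delta_{x_j}\Big)\,dw\,dx .$$

*Proof.* Use the stick-breaking representation (Sethuraman 1994). The first $J$ weights $p_j$ have density at least $A_0^Js^{A_0-1}$, where $s=1-\sum p_j$. Write $p=(1-s)w$ and restrict to $s<1/n$. Then $L(G)\ge(1-s)^nL(\sum w_j\delta_{x_j})$, and the Jacobian is $(1-s)^{J-1}$. Integration over $s$ gives a factor of at least $c_0^JA_0^{J-1}n^{-A_0}/4$. Now apply Condition 1, noting that $\log^2n=o(k^d\log n)$ because $d\ge2$. ∎

Given points $\xi_z$ in the unit cube, one for each node, form a square matrix $M$. Its rows are indexed by the basic polynomials $P$. Its entries are $N^{-1/2}P(\xi_z)$ and $N^{-1/2}a_l^{-1}\partial_{\theta_l}P(\xi_z)$, where $\xi_l=\cos\theta_l$.

**Lemma 2.** When $\xi_z=z$ for all $z$, the smallest singular value of $M$ is at least $c$. The same is true of the matrix $(N^{-1/2}T_\beta(z))$.

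*Proof.* By discrete orthogonality of cosines, the mean square over the nodes of a combination of the $T_\beta$ is comparable to the sum of its squared coefficients. This proves the second claim.

A combination of basic polynomials has the form $P=P_0+\sum_lT_{a_l}(\xi_l)P_l$, where $P_0,\dots,P_d$ are combinations of the $T_\beta$. At a node,
$$P=P_0,\qquad a_l^{-1}\partial_{\theta_l}P=a_l^{-1}\partial_{\theta_l}P_0\pm P_l .$$
By discrete orthogonality of sines, the mean square of $a_l^{-1}\partial_{\theta_l}P_0$ is at most that of $P_0$. The first claim follows. ∎

### A.2 Proof of Theorem 3

*Part A. The two grids satisfy $\chi(\Gamma-\Gamma')\le C\sigma$.*

We compare each with $\omega\otimes\nu$. If $S_j$ is a simple random walk, then $\xi^j=E\,T_{|S_j|}(\xi)$. Therefore
$$|(\gamma_a-\omega)(\xi^j)|\le P(|S_j|\ge2a)\le2\binom j{2a}4^{-a}.$$
The sum that defines $\chi^2$ factors over product measures, so
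$$\chi(\Gamma-\omega\otimes\nu)^2\le4e^{d\rho^2}\sigma^2\sum_{i\ge0}\binom{2a+i}{i}\frac{\rho^{2i}}{i!}\le4\sigma^2e^{(2a+1+d)\rho^2}\le C\sigma^2 .$$

At the $j$th zero of $T_b$, the value of $1/T_b'$ is $(-1)^{j-1}b^{-1}\sin\theta_j$. By Lagrange interpolation, the signed measure $(-1)^j\nu$ thus annihilates every polynomial of degree at most $b-2$. By (2), $\Gamma'$ and $\omega\otimes\nu$ have the same moments through degree $2a'+b-2=2a+b/2-2$. Hence
$$\chi(\Gamma'-\omega\otimes\nu)^2\le4\sum_{j\ge2a+b/2-1}\frac{(d\rho^2)^j}{j!}=a^{-4a-b}e^{O(a)}=o(\sigma^2).$$

*Part B. Choice of $\Omega'$.*

Let $\Omega$ consist of the distributions obtained from $\Gamma'$ by the following changes:

- each free weight and each coordinate $\xi_1$ moves by at most $a^{-2h}$;
- every other coordinate moves by at most $a^{-(a-b)-2h}$.

The weights of $\Gamma'$ are at least $a^{-C}$, so all weights remain positive. Also
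$$\log_a\operatorname{vol}\Omega\ge-N'\{(d-1)(a-b)+2(d+1)h\}-O(N).$$

Near the unit cube, the basic polynomials have derivatives of size at most $a^C$. As $G$ varies over $\Omega$, the integral $G(P)$ therefore stays within $a^{C-2h}$ of $\Gamma'(P)$. If $P=T_b(\xi_l)T_\beta$ with $l\ge2$, then it stays within $a^{C-(a-b)-2h}$ of $\Gamma'(P)=0$.

Cut the range of each $G(P)$ into intervals of length $a^{\deg P-2a-h}$. In general at most $2a^{(2a-\deg P)_+}$ intervals are needed. For $P=T_b(\xi_l)T_\beta$, at most $2a^{(a-|\beta|)_+}$ are needed, and
$$(a-|\beta|)_+=(2a-\deg P)_+-(a-b)+(|\beta|-a)_+ .$$
These intervals partition $\Omega$. Let $\Omega'$ be a piece of largest volume. Then
$$\log_a\operatorname{vol}\Omega'\ge-W+(d-1)\Big\{(N-N')(a-b)-\sum_\beta(|\beta|-a)_+\Big\}-2(d+1)hN-O(N).$$
The three relevant terms satisfy
$$(N-N')(a-b)\ge.24Nb,\qquad\sum_\beta(|\beta|-a)_+\le d^2b^{d+1}=.01Nb,\qquad2(d+1)hN\le.06(d-1)Nb .$$
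This proves (b).

*Part C. Choice of $G_*$.*

Fix $G^\sharp\in\Omega'$. Consider the map from the $N$ weights and $N$ locations of a measure to the integrals of the basic polynomials. By Lemma 2, its Jacobian at $\Gamma$ has an inverse of norm at most $a^C$. Its second derivatives near $\Gamma$ are at most $a^C$. The inverse function theorem therefore gives a $G_*$, with parameters within $a^{C-2h}$ of those of $\Gamma$, such that
$$(G_*-\Gamma)(P)=(G^\sharp-\Gamma')(P)\quad\text{for all basic }P. \tag{A.3}$$
The constant 1 is basic, so $G_*$ is a probability distribution. This proves (a).

Let $w_z$ and $\xi_z$ be the weights and atoms of $G_*$. For $l\ge2$, Equation (A.3) bounds $\sum_zw_zT_b(\xi_{zl})T_\beta(\xi_z)$ by $a^{C-(a-b)-2h}$ for every $\beta$. The second claim of Lemma 2 then gives
$$|T_b(\xi_l)|\le a^{C-(a-b)-2h}\qquad(l\ge2) \tag{A.4}$$
at every atom of $G_*$. The same bound holds at the atoms of each $G\in\Omega$.

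*Part D. Proof of (c).*

Let $G\in\Omega'$ and $\Delta=(G-\Gamma')-(G_*-\Gamma)$. We claim that
$$|\Delta(P)|\le a^{\deg P-2a-h} \tag{A.5}$$
for every product $P=T_\beta\prod_lT_{a_l}(\xi_l)^{i_l}$ of degree at most $3a$. Put $i'=i_2+\dots+i_d$. There are four cases.

1. If $i_1+i'\le1$, then $P$ is basic. Use (A.3) and the definition of $\Omega'$.
2. If $i'\ge2$, then $\deg P\ge2b$. Both grids give $P$ the integral 0, and (A.4) gives $|\Delta(P)|\le a^{C-2(a-b)-4h}$.
3. If $i'=1$ and $i_1\ge1$, then $\deg P\ge a+b$. In the same way, $|\Delta(P)|\le a^{C-(a-b)-2h}$.
4. If $i'=0$ and $i_1\ge2$, then $\deg P\ge2a$ and $|\Delta(P)|\le a^{C-2h}$.

Every monomial is a convex combination of products of Chebyshev polynomials. Apply the identity $T_j=2T_pT_{j-p}-T_{|j-2p|}$, with $p=a_l$, a bounded number of times. This writes a monomial of degree $j\le3a$ as a combination of the products above, of degree at most $j$, with coefficients of bounded total size. So its $\Delta$-integral is at most $Ca^{j-2a-h}$. For $j>3a$ this bound is trivial. Consequently
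$$\chi(\Delta)^2\le Ca^{-4a-2h}\sum_j\frac{(d\rho^2a^2)^j}{j!}=a^{-4a-2h}e^{O(a)}=o(\sigma^2).$$
With Part A this gives $\chi(G-G_*)\le C\sigma$. Finally, $G$ has mass at least $c$ near the origin in every orthant, so $f_G\ge c\phi$. This proves (c). ∎

### A.3 Proof of Theorem 4

Let $\eta>0$ be small, and put $\varepsilon=\eta^{12}$. The constants $C$ below do not depend on $\eta$.

*Part A. Moments.*

Suppose that $H(G)\le2\zeta$. A normal vector centered outside $B$ falls outside $B$ with probability at least $1/2$. Hence
$$G(B^c)\le2\int_{B^c}f_G\le4H(G)^2+4\int_{B^c}f_*\le C\zeta^2,$$
and so $H(G^\circ)\le C\zeta$.

Apply (A.2) to $G^\circ$, using $\sqrt{a\log n}=o(a\log a)$. A polynomial of degree $O(a)$ that is bounded by $C$ on the unit cube has coefficients of total size $e^{O(a)}$. For such a polynomial,
$$|G^\circ(P)-G_*(P)|\le a^{\deg P-2a+o(a)}\qquad(\deg P\le2a). \tag{A.6}$$

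*Part B. Almost every node must be occupied.*

The *cell* of a node $z$ is the set on which $|\theta_l-\theta_{zl}|\le\eta/a_l$ for all $l$. Outside the cells, $|T_{a_l}(\xi_l)|\ge\sin\eta$ for some $l$. Let $G\in U$. By (A.6), $G^\circ(T_b(\xi_l)^2)=o(1)$ for $l\ge2$. So $G$ has mass at most $C\eta^{10}$ outside the cells.

Call an atom *heavy* if its weight is at least $\tau=(\log n)^{-d-5}$, and *light* otherwise. Suppose that $G$ is discrete and that its light atoms have total mass at most $\varepsilon$. Let $Z$ be the set of nodes whose cells contain no heavy atom. We show that
$$|Z|\le C\sqrt\eta\,N. \tag{A.7}$$

For even $p$, consider the de la Vallée Poussin kernel
$$K_p(\theta)=\frac{\sin(p\theta)\sin(p\theta/2)}{2p^2\sin^2(\theta/2)} .$$
It is an even trigonometric polynomial of degree less than $3p/2$. It equals 1 at 0 and vanishes at the other multiples of $\pi/p$, modulo $2\pi$. It is bounded by $C\min\{1,(p\theta)^{-2}\}$ on $[-\pi,\pi]$. Therefore
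$$P=\sum_{z\in Z}\prod_l\{K_{a_l}(\theta_l-\theta_{zl})+K_{a_l}(\theta_l+\theta_{zl})\}$$
is a polynomial in $\xi$ of total degree at most $1.6a$. It agrees with the indicator of $Z$ on the nodes, and it is bounded by $C$ on the unit cube. By Bernstein's inequality it varies by at most $C\eta$ on each cell.

Put $t(\xi)=\operatorname{arccosh}\max(1,|\xi_1|,\dots,|\xi_d|)$. Chebyshev's bound on the growth of a polynomial, applied one variable at a time, gives $|P|\le Ce^{1.6at}$ everywhere. Applying (A.6) to $T_{.9a}(\xi_l)^2$ gives $\int e^{1.8at}dG^\circ\le C$. By Hölder's inequality, the region outside the cells contributes at most $C(\eta^{10})^{1/9}\le C\eta$ to $G^\circ(P)$. The cells contribute at most $\varepsilon+C\eta$.

By (A.6), it follows that
$$\Gamma(Z)=G^\circ(P)+o(1)\le C\eta .$$
Each node has $\Gamma$-weight at least $N^{-1}\sin\theta_{z2}$, and at most $C\sqrt\eta N$ nodes have $\sin\theta_{z2}<\sqrt\eta$. This proves (A.7).

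*Part C. The prior probability.*

We first discard two events, each of probability at most $\exp\{-c(\log n)^{d+3}\}=o(a^{-W})$.

Suppose that $A_0>(\log n)^{d+3}$. Members of $U$ give the unit cube mass at least $1/2$, whereas $G_0$ gives it mass $o(1)$. By the tail bound for a beta variable, $U$ itself then has probability at most $e^{-cA_0}$.

Suppose instead that $A_0\le(\log n)^{d+3}$, and put $J=\lfloor\varepsilon/(2\tau)\rfloor$. If the light atoms have mass above $\varepsilon$, then more than $\varepsilon/2$ of the stick remains after $J$ breaks. This has the probability that a Poisson variable with mean $A_0\log(2/\varepsilon)$ is at least $J$, which is at most $e^{-J}$.

For the remaining $G\in U$, select one heavy atom from each cell in a set $S$ of nodes with $|S|\ge N-C\sqrt\eta N$. Leave out one occupied cell, so that the unselected mass is at least $\tau$. There are at most $2^N$ sets $S$.

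Repeated size-biased sampling gives the following standard description of the Dirichlet process. Tuples of distinct atoms, indexed by $S$, have intensity
$$A_0^{|S|}\Big(1-\sum w_z\Big)^{A_0-1}\prod_{z\in S}\frac{dw_z}{w_z}\,G_0(dx_z),$$
and given such a tuple, $G=\sum w_z\delta_{x_z}+(1-\sum w_z)G'$ for an independent Dirichlet process $G'$. On the selected region this intensity is at most $a^{O(N)}$ in the variables $(w_z,\xi_z)$. It therefore suffices to bound the volume of the admissible $(w_z,\xi_z)$ for fixed $S$ and $G'$.

Let $q_0$ be the number of basic polynomials of degree less than $2a$. Their $G^\circ$-integrals form a polynomial map $\Phi$ of $(w_z,\xi_z)$, of degree at most $2a$. By (A.6), the coordinate of $\Phi$ that belongs to $P$ is confined to a fixed interval of length $a^{\deg P-2a+o(a)}$.

Keep only these $q_0$ rows of $M$. At the nodes, all $q_0$ singular values are at least $c$, by Lemma 2. The entries are at most $CN^{-1/2}$, and they vary by at most $C\eta N^{-1/2}$ within a cell. Now move the points to the selected atoms, and replace the columns of nodes outside $S$ by zeros. The squared Frobenius norm of the change is at most $C\sqrt\eta N$. So all but $C\sqrt\eta N$ singular values remain above $c/2$.

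The Jacobian of $\Phi$ is obtained from this matrix by multiplying its nonzero columns by factors of absolute value at least $\tau$, and adding a matrix of rank one that comes from $G'$. Hence it has $q$ singular values of size at least $a^{-C}$, where $q$ is a fixed integer with $q\ge q_0-C\sqrt\eta N$. By the Cauchy–Binet formula, one of its $2^{O(N)}$ minors of order $q$ is at least $a^{-O(N)}$ in absolute value.

Fix such a minor, and fix the variables that do not appear in it. By Bézout's theorem, any value of the corresponding $q$ coordinates of $\Phi$ has at most $(2a)^q$ nonsingular preimages. By the area formula, the admissible volume on which this minor is large is at most $a^{O(N)}$ times the product of the $q$ interval lengths. Each omitted row accounts for at most $2a$ of the sum $W$. Adding over minors and sets $S$ gives
$$\Pi_{A_0,G_0}(U)\le a^{-W+C\sqrt\eta\,aN+o(aN)} .$$
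Since $a=100d^2b$, a sufficiently small $\eta=\eta(d)$ proves the theorem. ∎

### A.4 Proof of Theorem 1

*Part A. The posterior leaves $U$.*

We have $\log^2u\le(u-1)^2/u$, and Kullback–Leibler divergence is at most chi-squared divergence. So for $G\in\Omega'$, Theorem 3(c) shows that $\log(f_*/f_G)(Y_1)$ has mean and second moment at most $C\sigma^2$. As in Ghosal, Ghosh, and van der Vaart (2000), the inequalities of Jensen and Chebyshev show that the average of $L$ over $\Omega'$ is at least $e^{-2Cn\sigma^2}$ with probability tending to 1.

Choose $\kappa$ in (1) so that $2C\kappa\le1/25$. By Lemma 1 and Theorem 3(b), with probability tending to 1,
$$\int L\,d\Pi\ge a^{-W+Nb/10}. \tag{A.8}$$
By Theorem 4, $E\int_UL\,d\Pi=\Pi(U)\le a^{-W+Nb/20}$. Therefore $\Pi(U\mid\mathbf Y)\to0$ in probability.

Next we exclude $H(G)>\zeta$, by the argument of Zhang (2009). The class of all normal location mixtures has covering number at most $\exp\{O((\log n)^{d+1})\}$ at radius $n^{-3}/2$ in the supremum norm on $B$ (Saha and Guntuboyina 2020, thm. 4.1). So the mixtures with $H(G)>\zeta$ have an $n^{-3}$-net $\{f_j\}$ of that size, chosen from among themselves. For each $j$,
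$$E\prod_i\Big\{\frac{f_j+n^{-3}1_B}{f_*}(Y_i)\Big\}^{1/2}\le e^{-n\zeta^2/2+o(1)} .$$
All the $Y_i$ lie in $B$ with probability tending to 1. By Markov's inequality and a union bound, $L(G)\le e^{-n\zeta^2/2}$ for all $G$ with $H(G)>\zeta$, again with probability tending to 1. By (A.8), these $G$ then have posterior probability at most $n^{-2}$.

Call $G$ *misaligned* if $H(G)\le2\zeta$ and $G^\circ(T_a(\xi_1)^2)\ge\varepsilon/2$. We have shown that the posterior concentrates on misaligned distributions. The function $H^2$ is convex, and the second functional is linear and nonnegative. So $\bar G$ is also misaligned with probability tending to 1.

*Part B. A misaligned $G$ has $H(G)\ge c\sigma$.*

Put $m=2a$. Let $Q(y)=\sum_{j\le m}q_j\mathrm h_j(y_1)$ be the polynomial with $\int Q(y)\phi(y-x)\,dy=T_m(x_1/\rho)$. The roots of $T_m$ lie in $[-1,1]$. So the coefficient of $x_1^{m-i}$ in $T_m(x_1/\rho)$ is at most $(2/\rho)^m\binom mi\rho^i$ in absolute value, and
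$$q_{m-i}^2\le\sigma^{-2}(m\rho^2)^i/(i!)^2 .$$
Put $v=\sum_{j\ge1}q_j\mathrm h_{j-1}(y_1)/\sqrt j$, so that $y_1v-\partial_1v=Q-q_0$. Because $m\rho^2$ is bounded, (A.1) gives
$$\|Q\|_2\le\frac C\sigma,\qquad\|v\|_2\le\frac C{\sigma\sqrt a},\qquad\Big\{\int Q^4(f_*+f_{G^\circ})\Big\}^{1/4}\le\frac{n^{o(1)}}\sigma .$$

Let $u=\sqrt{f_G/f_*}-1$, and let $u_0$ be the same function for $G^\circ$. Since $T_m=2T_a^2-1$ and $G_*(T_a(\xi_1)^2)=o(1)$,
$$E_*\{Q(2u_0+u_0^2)\}=(G^\circ-G_*)(T_m(\xi_1))\ge\varepsilon-o(1).$$
Hölder's inequality gives $E_*|Q|u_0^2\le\zeta^{3/2}n^{o(1)}/\sigma=o(1)$. Also
$$E_*|Q|(u-u_0)\le\int|Q|\sqrt{f_*f_{G-G^\circ}}=o(1).$$
To see the last equality, split the integral at $|y|=5\sqrt{\log n}$. The function $f_{G-G^\circ}$ has mass at most $n^{-10}$ inside this sphere, and $f_*$ has mass at most $n^{-10}$ outside it.

Thus $E_*Qu\ge\varepsilon/3$. It follows that $H(G)=\|u\|_2\ge c\sigma$. With Part A and (1), this proves (a).

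*Part C. A misaligned $G$ has $F(G):=E_*|\mu_G-\mu_*|^2\ge ca\sigma^2$.*

We may assume that $F\le a\sigma^2$. Let $g=\log(f_G/f_*)$, so that $\nabla g=\mu_G-\mu_*$.

The Gaussian Poincaré inequality gives $E\operatorname{var}\{g(Y)\mid X\}\le F$. For two atoms $x$ and $x'$ of $G_*$, the Cauchy–Schwarz inequality bounds the squared difference of the conditional means of $g$ by
$$(e^{|x-x'|^2}-1)\operatorname{var}(g\mid X=x').$$
Since $\rho\to0$, we obtain $\operatorname{var}_*g\le2F$. Moreover $|g|\le5H(G)$ with probability at least $3/4$. Hence $\|g\|_2\le n^{-1/2+o(1)}$.

Now $|g-2u|\le C(|u|+|g|)\min(|u|,1)$, so
$$E_*|Q|\,|g-2u|\le C\|Q\|_4H(G)^{1/2}(\|u\|_2+\|g\|_2)=o(1).$$
Also $|E_*Q|\le1$. By Part B, $\operatorname{cov}_*(Q,g)\ge\varepsilon/2$.

On the other hand, $\partial_1(vf_*)=\{v\mu_{*1}-(Q-q_0)\}f_*$ and $|\mu_{*1}|\le\rho$. Integration by parts gives
$$\operatorname{cov}_*(Q,g)=E_*\,v\,\partial_1g+E_*\,v\,\mu_{*1}(g-E_*g)\le2\|v\|_2\sqrt F .$$
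Therefore $F\ge ca\sigma^2$.

*Part D. Regret.*

By Bayes's theorem, $\hat X_i^{\rm Dir}=\mu_{\bar G_{-i}}(Y_i)$, where $\bar G_{-i}$ is the posterior mean of $G$ given the other observations. The regret is therefore $nE\,F(\bar G_{-1})$. Part A applies unchanged to $n-1$ observations. By Part C and (1), the regret is at least $cna\sigma^2\ge ck^{d+1}\log n$. ∎

### A.5 Proof of Theorem 2

All estimates in this section are uniform over $G,G_*\in\mathcal G$.

*Part A. Reduction to $O(k^d)$ dimensions.*

Write
$$r_G=\frac{f_G}{f_*}-1=\sum_{\beta\ne0}c_\beta\psi_\beta,\qquad\psi_\beta=\frac{\mathrm h_\beta\phi}{f_*},\qquad c_\beta=\frac{m_\beta(G-G_*)}{\sqrt{\beta!}} .$$
Let $s_G$ be the part of the sum with $|\beta|\le m=\lceil30k\rceil$. For these $\beta$, (A.2) gives $|c_\beta|\le n^{o(1)}H(G)$.

For $|\beta|=j\ge1$, we have the elementary bounds
$$|\mathrm h_\beta(y)|\le\{\sqrt e(1+|y|/\sqrt j)\}^{dj},\qquad|c_\beta|\le(C/\sqrt j)^j,\qquad|\log(f_G/\phi)|\le C(1+|y|).$$
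The first follows from the formula $E(y+iZ)^j$ for the monic Hermite polynomial. On $B$ these bounds give
$$|\psi_\beta|+|\nabla\psi_\beta|\le n^{o(1)}\quad(|\beta|\le m),\qquad|r_G-s_G|+|\nabla(r_G-s_G)|\le n^{-10}.$$
By (A.1), these $\psi_\beta$ and their gradients have fourth moments $n^{o(1)}$. So $B^c$ contributes at most $n^{-10}$ to their first and second moments.

In particular, if $H(G)\le n^{-2/5}$, then $r_G=o(1)$ on $B$ and
$$\|s_G\|_2=(2+o(1))H(G)+O(n^{-5}).$$

Let $\mathcal E$ be the event that all $Y_i\in B$ and that, for indices of degree at most $m$, the sample means of $\psi_\beta$, $\psi_\beta\psi_\gamma$, and $\nabla\psi_\beta\cdot\nabla\psi_\gamma$ are within $n^{-.45}$ of their expectations. Hoeffding's inequality gives $P(\mathcal E^c)\le n^{-5}$. The losses are bounded by $Cn$, so $\mathcal E^c$ may be ignored.

*Part B. Hellinger error.*

Let $\{e_j\}$ be an orthonormal basis in $L^2(f_*)$ for the span of the $\psi_\beta$ with $1\le|\beta|\le m$. Put
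$$\Lambda=n^{-1}\sum_j\Big\{\sum_ie_j(Y_i)\Big\}^2 .$$
These functions have mean 0, so $E\Lambda=O(k^d)$. The coefficient of $\psi_\beta$ in $e_j$ is $E_*\mathrm h_\beta e_j$, which is at most $n^{o(1)}$ in absolute value. Hence $\Lambda\le n^{.1+o(1)}$ on $\mathcal E$.

On $\mathcal E$, for $H(G)\le n^{-2/5}$, the inequality $\log(1+r)\le r-r^2/3$ gives
$$\log L(G)\le\sqrt{n\Lambda}\,\|s_G\|_2-n\|s_G\|_2^2/3+o(1).$$
The function $\log L$ is concave along segments from $G_*$ and vanishes at $G_*$. It follows that, for all $G\in\mathcal G$,
$$\log L(G)\le C(1+\Lambda)-c\min\{nH(G)^2,\,n^{1/5}\}. \tag{A.9}$$
Since $L(\hat G)\ge1$, we obtain $nH(\hat G)^2\le C(1+\Lambda)$.

By Carathéodory's theorem, some distribution in $\mathcal G$ with $O(k^d)$ atoms matches the moments of $G_*$ through degree $m$. Perturb its weights and atoms by at most $n^{-3}$, staying in $\mathcal G$. The resulting set has volume at least $n^{-Ck^d}$, and its members have $|r_G|\le1/n$ on $B$. By Lemma 1, $\int L\,d\Pi\ge n^{-Ck^d}$ on $\mathcal E$. Together with (A.9) and Condition 2, this gives
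$$n\int H(G)^2\,\Pi(dG\mid\mathbf Y)\le C(\Lambda+k^d\log n).$$
Taking expectations proves both Hellinger bounds.

*Part C. Regret.*

Let $\pi$ be either the posterior or the point mass at $\hat G$. Let $\tilde G$ be its mean, and put $\hat X_i=\int\mu_G(Y_i)\,d\pi$. On $\mathcal E$ we have $H(\tilde G)^2\le\int H^2d\pi\le n^{-.89}$. On $B$,
$$\mu_G-\mu_*=\frac{\nabla r_G}{1+r_G}=\nabla s_G+O\big(n^{o(1)}H(G)^2+n^{-9}\big).$$
Since $s_G$ is affine in $G$, the definition of $\mathcal E$ gives
$$\Big\{\sum_i|\hat X_i-\mu_*(Y_i)|^2\Big\}^{1/2}=\sqrt n\,\|\nabla s_{\tilde G}\|_2+o(1)=\sqrt{nF(\tilde G)}+o(1). \tag{A.10}$$
It remains to show that $\|\nabla s_G\|_2\le C\sqrt m\,\|s_G\|_2$. We use the orthogonal polynomial approach of Chen and Wu (2026), one coordinate at a time.

Write $s_G=P\phi/f_*$ with $\deg P\le m$. Then $\nabla s_G=(\nabla P-P\mu_*)\phi/f_*$. So it suffices to bound differentiation of polynomials in $L^2(w)$, where $w=\phi^2/f_*$. On a line parallel to an axis, $w'/w=-y-g(y)$ with $|g|\le R$.

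Let $p_j$ be the orthonormal polynomials for $w$ on this line, and put $\alpha_j=\langle yp_j,p_{j-1}\rangle$. For $i<j$, integration by parts gives
$$\langle p_j',p_i\rangle=\langle(y+g)p_j,p_i\rangle .$$
At $i=j-1$ the left side is $j/\alpha_j$, so $\alpha_j\le\sqrt j+R$. The differentiation matrix is thus a single band with entries at most $\sqrt m+R$, plus a matrix of Frobenius norm at most $R\sqrt{m+1}$. Its norm is at most $C\sqrt m$.

Integrating over the other coordinates, we find that the squared quantity in (A.10) is at most $Ck(1+n\int H^2d\pi)$. Part B now gives both regret bounds. ∎
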